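# Large deviations for the number of support vectors of SVMs with the $\epsilon$-insensitive loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart and Christmann showed that the fraction of support vectors of the $\epsilon$-insensitive support vector machine (SVM) violates their asymptotic bounds with probability at most $8e^{-c\lambda^2n}$, where $\lambda$ is the regularization parameter. Under the same assumptions we prove bounds with the exponent $\sqrt\lambda\,n$, and with the exponent $n$ if the response has an exponential moment. These exponents, and a scale of intermediate ones, are shown to be optimal. Finally, for regular noise we compute the exact exponential rate of deviations near the limit, which depends neither on the kernel nor on the regularization sequence. For symmetric log-concave noise it is the binomial rate, for deviations of every size.

## 1 Introduction

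Let $H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $X$, let $\epsilon\ge0$, and put $L_\epsilon(y,t):=\max\{0,|y-t|-\epsilon\}$. For a sample $D=((x_1,y_1),\dots,(x_n,y_n))$ and $\lambda>0$, the $\epsilon$-insensitive SVM [13] returns the function $f_{D,\lambda}\in H$ that minimizes
$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL_\epsilon(y_i,f(x_i)).\tag{1}$$
We have $f_{D,\lambda}=\sum_i\beta_i^*k(x_i,\cdot)$ for every maximizer $\beta^*$ of
$$\sum_iy_i\beta_i-\epsilon\sum_i|\beta_i|-\frac12\sum_{i,j}\beta_i\beta_jk(x_i,x_j)\qquad\text{subject to }|\beta_i|\le\frac1{2\lambda n}.\tag{2}$$
The number $\#SV(f_{D,\lambda}):=\#\{i:\beta_i^*\ne0\}$ of support vectors thus determines the cost of storing and evaluating the predictor. Our bounds hold for every measurable choice of $\beta^*$.

The asymptotics of this number were studied for classification in [9, 10, 2]. For (1), the closest work is that of Steinwart and Christmann [12]. They obtain lower and upper bounds from an estimate of the $H$-distance between $f_{D,\lambda}$ and its population version, and this leads to the exponent $\lambda^2n$. More recently, Campi and Garatti [4] gave distribution-free comparisons between the fraction of samples on or outside the fitted tube and the probability of leaving that tube. That probability is itself random, so these comparisons do not locate the fraction. For kernel quantile regression, [7] bounds the number of interpolated samples by a stability argument.

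In this paper we determine how unlikely an atypical number of support vectors is. We first find the optimal dependence of the exponent on $\lambda$, and then, under additional assumptions, the exact constant in the exponent.

## 2 Main results

Throughout, $D$ is drawn from $\mathrm P^n$ for a distribution $\mathrm P$ on $X\times\mathbb R$. We work under the hypotheses of [12, Theorem 2.4]:

**(A)** $H$ is separable and dense in $L_1(\mathrm P_X)$, the kernel is measurable with $\|k\|_\infty\le1$, and $\mathbb E|y|<\infty$.

Let $\mathcal M^*(x)$ be the set of minimizers of $\mathcal C(t|x):=\int L_\epsilon(y,t)\,d\mathrm P(y|x)$. For almost all $x$ it is a non-empty compact interval [12, Lemma 2.3], whose left endpoint we denote by $t^*(x)$. We write
$$p_+(t|x):=\mathrm P(y>t+\epsilon\,|\,x),\qquad p_-(t|x):=\mathrm P(y<t-\epsilon\,|\,x),\qquad p_0:=1-p_+-p_-,$$
and define
$$s_{\rm low}:=2\int\max\{p_+(t^*(x)|x),\,p_-(t^*(x)|x)\}\,d\mathrm P_X,\qquad s_{\rm up}:=\int\max_{t\in\mathcal M^*(x)}\mathrm P(|y-t|\ge\epsilon\,|\,x)\,d\mathrm P_X.$$
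We call $\mathrm P$ *continuous* if almost all $\mathrm P(\cdot|x)$ have no atoms.

**Lemma 2.1** *Assume $\mathbb E|y|<\infty$. Then $t^*\in L_1(\mathrm P_X)$, and $\max\{p_+,p_-\}$ is constant on $\mathcal M^*(x)$. If $\mathrm P$ is continuous, then $\mathcal M^*(x)=\{t:p_+(t|x)=p_-(t|x)\}$ and $s_{\rm low}=s_{\rm up}=:s^*$.*

Let us recall the result we improve. Let $f_{\mathrm P,\lambda}$ minimize the population version of (1), let $t_\lambda(x)$ be the point of $\mathcal M^*(x)$ nearest to $f_{\mathrm P,\lambda}(x)$, and let $\rho>0$. According to [12, Theorem 2.4], for small $\lambda$ we have
$$\mathrm P(|y-t_\lambda(x)|>\epsilon)-\rho\le\frac{\#SV(f_{D,\lambda})}n\le\mathrm P(|y-t_\lambda(x)|\ge\epsilon)+\rho\tag{3}$$
with probability at least $1-8e^{-c\lambda^2n}$, where $c>0$ is independent of $\lambda$ and $n$.

Our first theorem involves the effective dimension $\mathcal N(\lambda):=\sum_j\nu_j/(\nu_j+\lambda)$, see [5]. Here the $\nu_j$ are the eigenvalues of $\Sigma:=\mathbb E\,k(x,\cdot)\otimes k(x,\cdot)$. Since $\sum_j\nu_j\le1$, we have $\lambda\mathcal N(\lambda)\le1$, and $\lambda\mathcal N(\lambda)\to0$ as $\lambda\to0$. For $\alpha\in[0,1]$ we also consider the condition

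**(M$_\alpha$)** $\ \mathbb E\,|y|e^{a|y|^\alpha}<\infty$ for some $a>0$.

Note that (M$_0$) is part of (A).

**Theorem 2.2** *Assume* (A) *and* (M$_\alpha$). *For every $\rho>0$ there is a $c\in(0,1]$ with the following property. If $n\ge1$ and $\lambda\in(0,c]$ satisfy $\mathcal N(\lambda)\le cn$, then with probability at least*
$$1-4\exp\big(-c\,\lambda^{(1-\alpha)/2}\,n\big)$$
*we have, simultaneously for all $\lambda'\in[\lambda,c]$,*
$$s_{\rm low}-\rho\le\frac{\#SV(f_{D,\lambda'})}n\le s_{\rm up}+\rho.\tag{4}$$

The condition on $\mathcal N(\lambda)$ costs nothing in comparison with (3). If it fails, then $\lambda^2n<1$, and $1-8e^{-c\lambda^2n}$ is negative.

By Lemma 2.1 the lower bound in (4) is at least that in (3), and it can be larger when there are atoms. It is a regression analogue of the bound "twice the Bayes risk" from [10]. The upper bounds agree if, for almost all $x$, either $\mathcal M^*(x)$ is a singleton or $\mathrm P(\cdot|x)$ has no atoms. In the remaining case $s_{\rm up}$ can be larger, but Proposition 2.6 shows that the upper bound in (3) can then fail when $\lambda^2n\to0$. For continuous $\mathrm P$, both probabilities in (3) equal $s^*$, which proves the identity (7) left open in [12].

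We call $(\lambda_n)$ *admissible* if $\lambda_n\to0$ and $\mathcal N(\lambda_n)/n\to0$. Every null sequence with $\inf_nn\lambda_n>0$ is admissible for every kernel, whereas [12, Corollary 2.5] requires $\lambda_n^2n\to\infty$.

**Corollary 2.3** *Assume* (A) *and let $(\lambda_n)$ be admissible. Then, almost surely, all limit points of $\#SV(f_{D,\lambda_n})/n$ lie in $[s_{\rm low},s_{\rm up}]$. For continuous $\mathrm P$ the fraction converges to $s^*$ almost surely.*

Our second theorem shows that, under the assumptions of Theorem 2.2, the exponent cannot be multiplied by any factor that tends to infinity as $\lambda\to0$.

**Theorem 2.4** *Let $\epsilon>0$, $\alpha\in[0,1]$, and let $\omega(\lambda)\to\infty$ for $\lambda\to0$. There are a kernel and a continuous $\mathrm P$ satisfying* (A) *and* (M$_\alpha$) *such that, for some arbitrarily small values of $\lambda$,*
$$\liminf_{n\to\infty}\frac1n\log\mathrm P^n\Big(\frac{\#SV(f_{D,\lambda})}n\ge s^*+\frac1{20}\Big)\ge-\omega(\lambda)\,\lambda^{(1-\alpha)/2}.$$

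For $\alpha=1$ the exponent is free of $\lambda$, so we may ask for its exact value. Here we need a slightly stronger form of denseness:

**(U)** Every bounded measurable function is the $\mathrm P_X$-almost sure limit of a uniformly bounded sequence in $H$.

By Lusin's theorem, (U) holds for all universal kernels on compact metric spaces. It also holds whenever $H$ is dense in $C_0(\mathbb R^d)$, as for Gaussian and Matérn kernels. For continuous $\mathrm P$ we define
$$G_\theta(t|x):=p_0(t|x)+2e^\theta\sqrt{p_+(t|x)\,p_-(t|x)},$$
$$\Lambda(\theta):=\log\int\sup_{t\in\mathbb R}G_\theta(t|x)\,d\mathrm P_X(x),\qquad I(s):=\sup_{\theta\in\mathbb R}\big(\theta s-\Lambda(\theta)\big).$$
These quantities depend only on $\mathrm P$ and $\epsilon$. With $S_n:=\#SV(f_{D,\lambda_n})$, we are interested in the statement
$$\lim_{n\to\infty}\frac1n\log\mathrm P^n(S_n\ge sn)=-I(s)\ \text{ if }s>s^*,\qquad\lim_{n\to\infty}\frac1n\log\mathrm P^n(S_n\le sn)=-I(s)\ \text{ if }s<s^*.\tag{5}$$

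**Theorem 2.5** *Assume* (A) *and* (U), *and let $(\lambda_n)$ be admissible.*

*(i) Suppose $y=f^*(x)+\xi$, where $f^*$ is bounded and $\xi$ is independent of $x$ with a symmetric log-concave density. If $s^*=\mathrm P(|\xi|>\epsilon)$ lies in $(0,1)$, then (5) holds for all $s\in(0,1)$, and*
$$I(s)=s\log\frac s{s^*}+(1-s)\log\frac{1-s}{1-s^*}.\tag{6}$$

*(ii) Suppose $\epsilon>0$ and that, for some $B>0$, almost all $\mathrm P(\cdot|x)$ have a continuously differentiable density $q(\cdot|x)$ with*
$$|q'(\cdot|x)|\le B,\qquad q_\pm(x):=q(t^*(x)\pm\epsilon|x)\ge1/B,\qquad\int e^{|y|/B}\,d\mathrm P(y|x)\le B.$$
*Then (5) holds for all $s$ in a neighborhood of $s^*$ that depends only on $\mathrm P$ and $\epsilon$. Moreover, $I(s)\sim(s-s^*)^2/(2\sigma^2)$ for $s\to s^*$, where*
$$\sigma^2=s^*(1-s^*)+2\int p_+(t^*(x)|x)\Big(\frac{q_+(x)-q_-(x)}{q_+(x)+q_-(x)}\Big)^2d\mathrm P_X(x).\tag{7}$$

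In (i), the number of support vectors has the same exponential tails as the number of samples outside the tube around the true signal. Estimating the signal therefore costs nothing on this scale. By (7), it does have a cost when the noise density differs at the two edges of the tube.

Finally, we show that three restrictions made above cannot be dropped.

**Proposition 2.6** *Let $\epsilon=1$.*

*(i) Let $k(x,x')=(1+\min\{x,x'\})/2$, let $x$ be uniform on $[0,1]$, and let $y$ be standard normal and independent of $x$. If a null sequence $(\lambda_n)$ is not admissible, then $\limsup_n\mathbb ES_n/n>s^*$.*

*(ii) Under the assumptions of Theorem 2.5 (ii), statement (5) can fail for $s$ far from $s^*$.*

*(iii) Corollary 2.3 becomes false if $s_{\rm up}$ is replaced by $\sup_\lambda\mathrm P(|y-t_\lambda(x)|\ge\epsilon)$.*

## 3 Proofs

We have $L_\epsilon(y,t)=\max_{|u|\le1}\big(u(y-t)-\epsilon|u|\big)$. Let $\Psi(y-t)$ be the set of maximizers. Then $\Psi$ has a closed graph, $\Psi(r)=\{0\}$ for $|r|<\epsilon$, and $\Psi(r)=\{\operatorname{sign}r\}$ for $|r|>\epsilon$. For $u\in\Psi(y-t)$, $t'\in\mathbb R$ and $\eta\ge0$, the definition gives
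$$ut\le\min\{|y|,|t|\},\qquad u(t-t')-\eta|u|\le L_{\epsilon+\eta}(y,t')-L_\epsilon(y,t).\tag{8}$$
Write $f:=f_{D,\lambda}$, $t_i:=f(x_i)$ and $u_i:=2\lambda n\beta_i^*$. The optimality conditions of (2) read
$$u_i\in\Psi(y_i-t_i),\qquad2\lambda f=\frac1n\sum_iu_ik(x_i,\cdot).\tag{9}$$
Hence, for all $g\in H$,
$$\frac1n\sum_iu_i(t_i-g(x_i))=2\lambda\langle f,f-g\rangle_H\ge\lambda\|f\|_H^2-\lambda\|g\|_H^2.$$
Put $\chi^+(r,u):=\mathbf 1\{|r|\ge\epsilon\}$ and $\chi^-(r,u):=-|u|$, so that $\pm\mathbf 1\{u_i\ne0\}\le\chi^\pm(y_i-t_i,u_i)$. For every $\mu>0$ we obtain
$$\pm\frac{\#SV(f)}n\le\frac1n\sum_i\Big[\chi^\pm(y_i-t_i,u_i)+\mu u_i(t_i-g(x_i))\Big]+\mu\lambda\big(\|g\|_H^2-\|f\|_H^2\big).\tag{10}$$
The $i$-th bracket is at most $\phi^\pm_{\mu,g}(x_i,y_i,t_i)$, where
$$\phi^\pm_{\mu,g}(x,y,t):=\max_{u\in\Psi(y-t)}\big[\chi^\pm(y-t,u)+\mu u(t-g(x))\big].$$
We use this notation for all measurable $g$, and assign the value $-\infty$ when $t$ is infinite.

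The next three lemmas allow us to apply Chernoff's method to (10) as if the $t_i$ did not depend on the responses. Define
$$A:=\frac1{\lambda n}\big(k(x_i,x_j)\big)_{i,j},\qquad N_D:=\operatorname{tr}A(\mathrm{Id}+A)^{-1},\qquad\mathcal Z:=A[-1,1]^n.$$
The set $\mathcal Z$ depends only on the inputs. By (9) it contains $(f_{D,\lambda'}(x_i))_i$ for all $\lambda'\ge\lambda$. We equip $\bar{\mathbb R}=[-\infty,\infty]$ with the metric $d(s,t):=|\arctan s-\arctan t|$.

**Lemma 3.1** *For all $\kappa,L>0$ there is a $c>0$ such that $\mathcal N(\lambda)\le cn$ implies $\mathrm P^n(N_D>\kappa n)\le e^{-Ln}$.*

***Proof:*** Let $h(s):=s/(s+\lambda)$, let $\hat\Sigma$ be the empirical version of $\Sigma$, and let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$. Two applications of Jensen's inequality give
$$\mathbb EN_D=\mathbb E\operatorname{tr}h(\hat\Sigma)\le\sum_jh\big(\mathbb E\langle e_j,\hat\Sigma e_j\rangle\big)=\mathcal N(\lambda).$$
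Put $R:=(\mathrm{Id}+A)^{-1}$, so that $N_D=n-\operatorname{tr}R$. Let $N^{(i)}$ be defined like $N_D$ after deleting row and column $i$ of $A$. It does not depend on $x_i$. By block inversion, the inverse of the reduced matrix $\mathrm{Id}+A$ has trace $\operatorname{tr}R-(R^2)_{ii}/R_{ii}$. Thus $N_D-N^{(i)}=1-(R^2)_{ii}/R_{ii}$. Since $R_{ii}^2\le(R^2)_{ii}\le R_{ii}$, we find
$$0\le N_D-N^{(i)}\le1-R_{ii}\le1,\qquad\sum_i(N_D-N^{(i)})\le N_D.$$
Functions with these two properties are called self-bounding. By [3, Theorem 6.12] they satisfy $\log\mathbb Ee^{\theta N_D}\le(e^\theta-1)\mathbb EN_D$. Markov's inequality with $\theta:=(L+1)/\kappa$ gives the assertion for $c:=e^{-\theta}$. ∎

**Lemma 3.2** *For all $\delta,\gamma>0$ there is a $\kappa>0$ such that the following holds for all $n$, $\lambda$ and inputs with $N_D\le\kappa n$. There is a set of at most $e^{\gamma n}$ vectors that contains, for each $t\in\mathcal Z$, some $t'$ with $\max_id(t_i,t_i')\le\delta$.*

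***Proof:*** Let $\kappa\le1$, and let $V$ be spanned by the eigenvectors of $A$ with eigenvalue greater than $\sqrt\kappa$. Each of these contributes at least $\sqrt\kappa/2$ to $N_D$, so $\dim V\le2\sqrt\kappa\,n$. The projection $v$ of $t\in\mathcal Z$ onto $V$ satisfies $\|t-v\|_2^2\le\kappa n$. Hence at most $4\kappa n/\delta^2$ indices satisfy $|t_i-v_i|>\delta/2$. We call them exceptional.

Cut $\mathbb R$ at points $b_1<\dots<b_{m-1}$ into $m$ left-open intervals of $d$-diameter at most $\delta/2$, and fix a point in each. Let $t_i'$ be the point chosen in the interval that contains $t_i$ if $i$ is exceptional, and in the interval that contains $v_i$ otherwise. Then $d(t_i,t_i')\le\delta$ for all $i$.

The vector $t'$ is determined by the set $\{(i,l):v_i>b_l\}$ and by the exceptional indices together with their intervals. The positivity sets of a translate of a vector space of functions form a class whose VC dimension is at most the dimension of the space [15]. By Sauer's lemma, the number of possible $t'$ is therefore at most
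$$\sum_{j\le2\sqrt\kappa n}\binom{mn}j\cdot\sum_{j\le4\kappa n/\delta^2}\binom{mn}j.$$
Since $\sum_{j\le\vartheta n}\binom{mn}j\le(em/\vartheta)^{\vartheta n}$ for $0<\vartheta\le m$, this is at most $e^{\gamma n}$ for small $\kappa$. ∎

The following compactness argument goes back to Wald [14]. We call $\phi$ an *integrand* if $\sup_t\phi(x,y,t)$ is bounded above by a $\mathrm P$-integrable function and $\phi(x,y,t)=\phi_0(g(x),y,t)$, where $g$ is measurable and $\phi_0:\mathbb R^2\times\bar{\mathbb R}\to[-\infty,\infty)$ is upper semicontinuous. By (8), $\phi^\pm_{\mu,g}$ is an integrand for $g\in L_1(\mathrm P_X)$. We put
$$\mathcal E(\phi):=\int\max_{t\in\bar{\mathbb R}}\int\phi(x,y,t)\,d\mathrm P(y|x)\,d\mathrm P_X(x).$$
The inner integral is upper semicontinuous in $t$ by Fatou's lemma. We repeatedly use the following standard fact.

**(D)** If upper semicontinuous functions on a compact space decrease pointwise, their maxima decrease to the maximum of the limit.

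For example, the integrands $\phi^\delta(x,y,t):=\max_{d(s,t)\le\delta}\phi(x,y,s)$ decrease to $\phi$ as $\delta\searrow0$. Maximizing their conditional expectations over finite $\delta$-nets and using (D) shows that the maximum in $\mathcal E(\phi)$ is measurable in $x$. Moreover, (D) and monotone convergence show that $\mathcal E(\phi_m)\searrow\mathcal E(\phi)$ whenever integrands $\phi_m$ decrease to an integrand $\phi$.

**Lemma 3.3** *Let $F\ge0$ be an integrand and $b>\mathcal E(F)$. There is a $\kappa>0$ such that, for all $n$ and $\lambda$,*
$$\mathbb E\Big[\mathbf 1\{N_D\le\kappa n\}\max_{t\in\mathcal Z}\prod_{i=1}^nF(x_i,y_i,t_i)\Big]\le b^n.$$

***Proof:*** Choose $\delta,\gamma>0$ with $e^\gamma\mathcal E(F^\delta)\le b$, and take $\kappa$ from Lemma 3.2. Condition on inputs with $N_D\le\kappa n$. The maximum is at most $\sum_{t'}\prod_iF^\delta(x_i,y_i,t_i')$, where $t'$ runs through the set from Lemma 3.2. That set does not depend on the responses, which are conditionally independent. Hence the conditional expectation is at most
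$$e^{\gamma n}\prod_i\max_t\int F^\delta(x_i,y,t)\,d\mathrm P(y|x_i).$$
Integrating over the inputs finishes the proof. ∎

**Lemma 3.4** *Assume* (A), *and put $s_+:=s_{\rm up}$ and $s_-:=-s_{\rm low}$. Then $\limsup_{\mu\to\infty}\inf_{g\in H}\mathcal E(\phi^\pm_{\mu,g})\le s_\pm$.*

***Proof:*** The map $g\mapsto\mathcal E(\phi^\pm_{\mu,g})$ is $\mu$-Lipschitz on $L_1(\mathrm P_X)$, so we may take the infimum over $L_1(\mathrm P_X)$.

For the upper sign take $g=t^*$. By (8) with $\eta=0$, the conditional expectation of $\phi^+_{\mu,g}$ is at most
$$\mathrm P(|y-t|\ge\epsilon\,|\,x)-\mu\big(\mathcal C(t|x)-\mathcal C(t^*(x)|x)\big).$$
As $\mu\to\infty$, this decreases to $\mathrm P(|y-t|\ge\epsilon|x)$ on $\mathcal M^*(x)$ and to $-\infty$ elsewhere. Now (D) and dominated convergence give the assertion.

For the lower sign put $\eta:=1/\mu$. Let $g:=t^*+\eta$ where $p_+(t^*|x)\ge p_-(t^*|x)$, and $g:=t^*-\eta$ elsewhere. By (8),
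$$\mathcal E(\phi^-_{\mu,g})\le\mathbb E\,\frac{L_{\epsilon+\eta}(y,g(x))-L_\epsilon(y,t^*(x))}\eta.$$
The quotient equals $-\min\{2,(y-t^*-\epsilon)_+/\eta\}$ in the first case and $-\min\{2,(t^*-\epsilon-y)_+/\eta\}$ in the second. Its expectation tends to $-s_{\rm low}$. ∎

***Proof of Lemma 2.1:*** We suppress $x$. Computing the one-sided derivatives of the convex function $\mathcal C$ shows that $t\in\mathcal M^*$ if and only if
$$p_+(t)\le\mathrm P(y\le t-\epsilon)\qquad\text{and}\qquad p_-(t)\le\mathrm P(y\ge t+\epsilon).\tag{11}$$
The first inequality is equivalent to $t^*\le t$, so $t^*$ is measurable. From $\mathcal C(t^*)\le\mathcal C(0)$ we get $|t^*|\le\epsilon+2\mathbb E(|y|\,|\,x)$, so $t^*$ is integrable. For $t_1<t_2$ in $\mathcal M^*$, (11) yields
$$p_+(t_1)\le\mathrm P(y\le t_1-\epsilon)\le p_-(t_2)\le\mathrm P(y\ge t_2+\epsilon)\le p_+(t_1).$$
Since $p_+$ decreases and $p_-$ increases, $\max\{p_+,p_-\}$ has the same value at $t_1$ and $t_2$. Without atoms, (11) says $p_+(t)=p_-(t)$, and the remaining assertions follow. ∎

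***Proof of Theorem 2.2:*** By Lemma 3.4 there are $\mu>0$ and $g_\pm\in H$ with $\mathcal E(\phi^\pm_{\mu,g_\pm})<s_\pm+\rho/2$. Put $\eta:=\min\{1,\rho/(4\mu)\}$, and choose $M>0$ such that $\mathbb E\,|y|e^{a|y|^\alpha}\mathbf 1\{|y|>M\}\le\eta/2$.

We first control the large responses. Let
$$Z_i:=\min\{|y_i|,\lambda^{-1/2}\}\,\mathbf 1\{|y_i|>M\},\qquad T:=\frac1n\sum_iZ_i,\qquad\vartheta:=a\lambda^{(1-\alpha)/2}.$$
Then $\vartheta Z_i\le a|y_i|^\alpha$. The inequality $e^z\le1+ze^z$ gives $\mathbb Ee^{\vartheta Z_i}\le1+\vartheta\eta/2$, and hence
$$\mathrm P^n(T>\eta)\le e^{-\vartheta\eta n/2}.\tag{12}$$

Next we show that, if $T\le\eta$, the negative term in (10) absorbs these responses. Fix a sign and write $g:=g_\pm$. Put $K:=1+\mu(M+\|g\|_H)$ and $\phi:=\min\{\phi^\pm_{\mu,g},K\}$. Let $\lambda'\ge\lambda$ and $f:=f_{D,\lambda'}$. By (8) and $\|\cdot\|_\infty\le\|\cdot\|_H$, the $i$-th bracket in (10) is at most
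$$K+\mu\min\{|y_i|,\|f\|_H\}\mathbf 1\{|y_i|>M\}\le K+\mu Z_i\max\{1,\sqrt\lambda\|f\|_H\}\le K+\mu Z_i(1+\lambda'\|f\|_H^2).$$
The bracket is also at most $\phi^\pm_{\mu,g}(x_i,y_i,t_i)$. We may therefore replace $K$ by $\phi(x_i,y_i,t_i)$ in the last bound. If $T\le\eta$ and $\mu\lambda'\|g\|_H^2\le\rho/4$, then (10), applied with $\lambda'$, gives
$$\pm\frac{\#SV(f)}n\le\max_{t\in\mathcal Z}\frac1n\sum_i\phi(x_i,y_i,t_i)+\frac\rho2.\tag{13}$$

It remains to bound the maximum. As $\theta\searrow0$, the integrands $(e^{\theta\phi}-1)/\theta$ decrease to $\phi$. Hence there are $\theta,c'>0$ with
$$\mathcal E(e^{\theta\phi})<e^{\theta(s_\pm+\rho/2)-c'}.$$
By Lemma 3.3 and Markov's inequality there is a $\kappa>0$ such that
$$\mathrm P^n\Big(N_D\le\kappa n,\ \max_{t\in\mathcal Z}\frac1n\sum_i\phi(x_i,y_i,t_i)>s_\pm+\frac\rho2\Big)\le e^{-c'n}.$$
We choose $\kappa$ and $c'$ to work for both signs. For small $c$, Lemma 3.1 gives $\mathrm P^n(N_D>\kappa n)\le e^{-n}$, and $\mu c\|g_\pm\|_H^2\le\rho/4$. Together with (13) we obtain
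$$\mathrm P^n\big(T\le\eta\text{ and (4) fails for some }\lambda'\in[\lambda,c]\big)\le2e^{-c'n}+e^{-n}.\tag{14}$$
Adding (12) and decreasing $c$ proves the theorem. ∎

***Proof of Corollary 2.3:*** Use the preceding proof with $\alpha=0$. We have $T\le\frac1n\sum_i|y_i|\mathbf 1\{|y_i|>M\}$, so almost surely $T\le\eta$ for all large $n$ by the strong law of large numbers. Now apply the Borel–Cantelli lemma to (14), and let $\rho\to0$ along a sequence. ∎

Our lower bounds on probabilities use the classical change of measure, see [1, 6]. We write $\mathrm{KL}$ for the relative entropy.

**Lemma 3.5** *Fix $\lambda>0$, a distribution $\mathrm Q$ with $\mathbb E_{\mathrm Q}|y|<\infty$, and $s<\mathrm Q(|y-f_{\mathrm Q,\lambda}(x)|>\epsilon)$. Then*
$$\liminf_{n\to\infty}\frac1n\log\mathrm P^n\big(\#SV(f_{D,\lambda})\ge sn\big)\ge-\mathrm{KL}(\mathrm Q|\mathrm P).$$

***Proof:*** By [12, Corollary 2.2], the event $E_n$ in question satisfies $\mathrm Q^n(E_n)\to1$. The data processing inequality gives $n\,\mathrm{KL}(\mathrm Q|\mathrm P)\ge-\mathrm Q^n(E_n)\log\mathrm P^n(E_n)-\log2$. ∎

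In the examples below, $\Omega:=\{-1,1\}^{\mathbb N}$ carries the uniform distribution. We enumerate the finite products of coordinates, including the empty one, as $w_1,w_2,\dots$, in such a way that the first $2^r$ of them involve only the first $r$ coordinates. Furthermore, $a_j:=2^{-j}$, and $e_1,e_1',e_2,e_2',\dots$ is an orthonormal basis of a Hilbert space.

***Proof of Theorem 2.4:*** Multiplying $y$ and $\epsilon$ by a constant and dividing $\lambda$ by it does not change the support vectors, so we assume $\epsilon=1$. On the disjoint union $X:=\Omega\cup\mathbb N$ consider the kernel with feature map
$$\Phi(z):=\sum_la_lw_l(z)e_l\quad(z\in\Omega),\qquad\Phi(l):=(e_l+e_l')/2\quad(l\in\mathbb N).$$
Then $\|k\|_\infty\le1$. Since $H$ contains all $\mathbf 1_{\{l\}}$ and all $w_l\mathbf 1_\Omega$, it is dense in $L_1(\mathrm P_X)$.

Choose indices $8\le j_1<j_2<\dots$ of the form $2^m+1$ with $\omega(a_{j_r}^2)\ge r^2$. Put $b_{j_r}:=2^{-r}$, and $b_l:=2^{-l}$ for all other $l$. Let $m_l:=30/a_l$ and $\mathrm P_X(\{l\}):=a_lb_l\exp(-m_l^\alpha)$. The remaining mass, which is at least $1/2$, is spread uniformly over $\Omega$. Let $y$ be uniform on $[-2,2]$ for $x\in\Omega$, and on $m_l+[-2,2]$ for $x=l$. Then $s^*=1/2$, and (M$_\alpha$) holds with $a=1$ because $\sum_lb_l<\infty$.

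Fix $j=j_r$ and $\lambda:=a_j^2$. We obtain $\mathrm Q$ from $\mathrm P$ by raising the mass of $x=j$ to $30a_j$ and scaling down the rest, without changing the conditional distributions. With an absolute constant $C$,
$$\mathrm{KL}(\mathrm Q|\mathrm P)\le30a_j\big(\log30+r\log2+m_j^\alpha\big)\le Cr\lambda^{(1-\alpha)/2}.$$
For $r\ge C$ this is at most $\omega(\lambda)\lambda^{(1-\alpha)/2}$.

By the general representer theorem [11, Theorem 5.8], $f:=f_{\mathrm Q,\lambda}=\langle v,\Phi\rangle$, where $v=\frac1{2\lambda}\mathbb E_{\mathrm Q}h\Phi$ for some $h$ with $h(x,y)\in\Psi(y-f(x))$. The coordinates of $v$ thus satisfy
$$|v_l|,\,|v_l'|\le\frac{a_l+\mathrm Q_X(\{l\})/2}{2\lambda}.$$
In particular $|f(j)|\le8/a_j$. Hence $h=1$ almost surely on $\{x=j\}$, and so $a_jv_j\ge a_j(15a_j-a_j)/(2\lambda)=7$. Moreover, $\sum_{l>j}a_l|v_l|\le\sum_{l>j}a_l^2/\lambda=1/3$.

The function $w_j$ is a symmetric sign that is independent of $w_1,\dots,w_{j-1}$. It follows that $|f|>3$ on at least half of $\Omega$, which is a set of $\mathrm Q_X$-measure at least $1/5$. On this set $|y-f(x)|>1$ holds surely, and elsewhere it has conditional probability at least $1/2$. Thus $\mathrm Q(|y-f(x)|>1)\ge3/5$, and Lemma 3.5 finishes the proof. ∎

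For Theorem 2.5 we bound $\Lambda_n(\theta):=\frac1n\log\mathbb Ee^{\theta S_n}$ from both sides. For $\mu>0$ and measurable $g$ let
$$W_{\theta,\mu,g}(t|x):=p_0(t|x)+e^\theta\Big(p_+(t|x)e^{\mu(t-g(x))}+p_-(t|x)e^{-\mu(t-g(x))}\Big).$$
The inequality of arithmetic and geometric means gives $W_{\theta,\mu,g}\ge G_\theta$.

**Lemma 3.6** *Assume* (A) *and* (U). *Let $\mathrm P$ be continuous, $(\lambda_n)$ admissible, and $\theta\ne0$.*

*(a) If $\mathbb Ee^{\mu|y|}<\infty$ and $g$ is bounded and measurable, then*
$$\limsup_n\Lambda_n(\theta)\le\log\int\sup_tW_{\theta,\mu,g}(t|x)\,d\mathrm P_X.$$

*(b) If $\tau$ is measurable and the numbers $p_\pm(\tau(x)|x)$ are positive, with a ratio bounded away from $0$ and $\infty$, then*
$$\liminf_n\Lambda_n(\theta)\ge\log\int G_\theta(\tau(x)|x)\,d\mathrm P_X.$$

***Proof:*** (a) First let $g\in H$, and put $F:=\exp(|\theta|\phi^\pm_{\mu/|\theta|,g})$ with the sign of $\theta$. This is an integrand, because $F\le\exp(|\theta|+\mu|y|+\mu\|g\|_\infty)$. Since $\mathrm P$ is continuous, $\int F(x,y,t)\,d\mathrm P(y|x)=W_{\theta,\mu,g}(t|x)$ for real $t$, while $F=0$ for infinite $t$. By (10),
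$$e^{\theta S_n}\le e^{\mu\lambda_nn\|g\|_H^2}\max_{t\in\mathcal Z}\prod_iF(x_i,y_i,t_i).$$
For $b>\mathcal E(F)$, Lemma 3.3 therefore gives
$$\mathbb Ee^{\theta S_n}\le e^{\mu\lambda_nn\|g\|_H^2}\,b^n+e^{|\theta|n}\,\mathrm P^n(N_D>\kappa n).$$
By Lemma 3.1 the last term decays faster than any exponential. Since $\lambda_n\to0$, this proves (a) for $g\in H$. For general $g$, take $g_m\in H$ as in (U). Then $W_{\theta,\mu,g_m}\le e^{\mu|g_m-g|}W_{\theta,\mu,g}$, and dominated convergence applies.

(b) Write $p_\pm:=p_\pm(\tau(x)|x)$ and $Z:=\int G_\theta(\tau(x)|x)\,d\mathrm P_X$. Define a distribution $\mathrm Q$ by
$$Z\,\frac{d\mathrm Q}{d\mathrm P}:=\begin{cases}e^\theta\sqrt{p_-/p_+}&\text{if }y>\tau(x)+\epsilon,\\ e^\theta\sqrt{p_+/p_-}&\text{if }y<\tau(x)-\epsilon,\\ 1&\text{otherwise.}\end{cases}$$
The density is bounded by some $C\ge1$. Hence $\mathrm Q$ is continuous and satisfies (A). Its covariance operator is at most $C\Sigma$, so its effective dimension is at most $C\mathcal N$, and $(\lambda_n)$ is admissible for $\mathrm Q$.

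Under $\mathrm Q$ the first two cases have equal conditional probabilities. This has two consequences. First, Lemma 2.1 and Corollary 2.3 show that $\mathbb E_{\mathrm Q^n}S_n/n\to s_{\mathrm Q}:=\mathrm Q(|y-\tau(x)|>\epsilon)$. Second, the logarithms of the square roots cancel in the relative entropy, so $\mathrm{KL}(\mathrm Q|\mathrm P)=\theta s_{\mathrm Q}-\log Z$. Jensen's inequality now yields
$$\Lambda_n(\theta)\ge\theta\,\mathbb E_{\mathrm Q^n}S_n/n-\mathrm{KL}(\mathrm Q|\mathrm P)\to\log Z.\qquad∎$$

We also need the following theorem of Plachky and Steinebach [8], applied to $S_n$ and to $-S_n$.

**Theorem 3.7** *Suppose $\Lambda_n\to\Lambda$ on an open interval containing $0$, on which $\Lambda'$ exists and is continuous and strictly increasing. For $\theta>0$ in this interval,*
$$\frac1n\log\mathrm P^n\big(S_n\ge n\Lambda'(\theta)\big)\to\Lambda(\theta)-\theta\Lambda'(\theta).$$
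*For $\theta<0$ the same holds for the event $S_n\le n\Lambda'(\theta)$.*

Our $\Lambda$ is convex on $\mathbb R$, because suprema and integrals preserve log-convexity in $\theta$. The limit in Theorem 3.7 therefore equals $-I(\Lambda'(\theta))$.

***Proof of Theorem 2.5:*** (i) The function $\bar F(r):=\mathrm P(\xi>r)$ is log-concave, with $\bar F(0)=1/2>\bar F(\epsilon)=s^*/2>0$. A supporting line of $\log\bar F$ at $\epsilon$ gives an $h>0$ with $\bar F(\epsilon+r)\le(s^*/2)e^{-hr}$ for all $r\in\mathbb R$. Let $0<\mu<h$. Then $\mathbb Ee^{\mu|y|}<\infty$, and
$$\bar F(\epsilon+r)e^{\mu r}\le\bar F(\epsilon+r)^{\mu/h}e^{\mu r}\le(s^*/2)^{\mu/h},\qquad r\in\mathbb R.$$
Since the noise is symmetric and unimodal, we also have $p_0\le1-s^*$. Consequently,
$$W_{\theta,\mu,f^*}\le1-s^*+2e^\theta(s^*/2)^{\mu/h}.$$
As $\mu\nearrow h$, the right side tends to $1-s^*+s^*e^\theta=G_\theta(f^*(x)|x)$. Lemma 3.6 with $g=\tau=f^*$ thus shows
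$$\Lambda_n(\theta)\to\Lambda(\theta)=\log(1-s^*+s^*e^\theta),\qquad\theta\in\mathbb R.$$
Theorem 3.7 gives (5) and (6).

(ii) For small $|\theta|$ we construct $\mu$, $g$ and $\tau$ for which the two bounds of Lemma 3.6 coincide. All constants in this construction depend only on $B$ and $\epsilon$. The bound on $|t^*|$ in the proof of Lemma 2.1 shows that $t^*$ is bounded. We fix $x$, suppress it, and translate so that $t^*=0$. Put $p:=p_+(0)=p_-(0)$.

The density is $B$-Lipschitz and hence at most $\sqrt B$. On some interval $[-r_0,r_0]$, the functions $p_\pm$ are therefore $C^2$ with bounded derivatives, and $p_+$, $p_-$, $p_0$, $-p_+'$ and $p_-'$ are bounded away from zero. Monotonicity and the exponential moment give, for $t\ge0$,
$$\log\frac{p_+(t)}p\le\min\big\{-c_0\min\{t,r_0\},\ C_0-t/B\big\},$$
and likewise for $p_-(-t)$. We can thus fix $\mu\in(0,1/B]$ such that $p_+(t)$ and $p_-(-t)$ are at most $pe^{-2\mu t}$ for $t\ge0$.

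Let $W_0:=W_{0,\mu,0}$. For $t\ge0$ we have $W_0(t)-1=(1-e^{-\mu t})(p_+(t)e^{\mu t}-p_-(t))$ and $p_-(t)\ge p$. Arguing symmetrically for $t\le0$, we find
$$G_0(t)\le W_0(t)\le1-p\,(1-e^{-\mu|t|})^2,\qquad G_0(0)=W_0(0)=1.\tag{15}$$
So both functions have first derivative $0$ and second derivative at most $-2p\mu^2$ at $t=0$. Now differentiate twice the formulas
$$W_0=1+p_+(e^{\mu t}-1)+p_-(e^{-\mu t}-1),\qquad G_0=1-(\sqrt{p_+}-\sqrt{p_-})^2.$$
The terms containing $p_\pm''$ carry a factor $O(|t|)$, and all other terms are Lipschitz. Hence both second derivatives differ from their values at $0$ by $O(|t|)$. With (15), we obtain $r\in(0,r_0]$ and $\gamma>0$ such that both functions have second derivative at most $-2\gamma$ on $[-r,r]$, and are at most $1-2\gamma$ for $|t|\ge r$.

Call a function *peaked* if it has second derivative at most $-\gamma$ on $[-r,r]$, is at most $1-\gamma$ for $|t|\ge r$, and exceeds $1-\gamma$ at $0$. A peaked function has exactly one critical point in $(-r,r)$, and this point is its global maximizer.

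We have $G_\theta-G_0=O(|\theta|)$, both uniformly on $\mathbb R$ and in $C^2[-r,r]$. For small $|\theta|$, the function $G_\theta$ is therefore peaked. Its maximizer $\tau$ is $O(|\theta|)$, because $G_\theta'(0)=O(|\theta|)$. Put
$$g:=\tau-\frac1{2\mu}\log\frac{p_-(\tau)}{p_+(\tau)}=O(|\theta|),\qquad W:=W_{\theta,\mu,g}.$$
Then
$$W-W_0=(e^{\theta-\mu g}-1)\,p_+e^{\mu t}+(e^{\theta+\mu g}-1)\,p_-e^{-\mu t}.$$
This is $O(|\theta|)$ in $C^2[-r,r]$, and by $W_0\le1$ also uniformly on $\mathbb R$. Hence $W$ is peaked for small $|\theta|$. By the choice of $g$, the inequality $W\ge G_\theta$ is an equality at $\tau$. Thus $W'(\tau)=G_\theta'(\tau)=0$, and we conclude
$$\sup_tW(t)=W(\tau)=G_\theta(\tau)=\sup_tG_\theta(t).$$
After undoing the translation, $\tau$ and $g$ are bounded functions of $x$. They are measurable because the maximizer is unique. Lemma 3.6 now shows $\Lambda_n\to\Lambda$ near $0$.

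It remains to differentiate $\Lambda$. By the implicit function theorem, $\Gamma(\theta):=G_\theta(\tau)$ is $C^2$ near $0$, with derivatives bounded uniformly in $x$ and given by
$$\Gamma'=2e^\theta\sqrt{p_+(\tau)p_-(\tau)},\qquad\Gamma''=\Gamma'+\frac{(\partial_t\partial_\theta G_\theta(\tau))^2}{-\partial_t^2G_\theta(\tau)}.$$
At $\theta=0$ we have $\Gamma=1$, $\Gamma'=2p$, $\partial_t\partial_\theta G=q_--q_+$ and $-\partial_t^2G=(q_++q_-)^2/(2p)$. Hence $\Lambda=\log\int\Gamma\,d\mathrm P_X$ is $C^2$ near $0$, with $\Lambda'(0)=s^*$ and $\Lambda''(0)=\sigma^2>0$. Theorem 3.7 and a Taylor expansion finish the proof. ∎

***Proof of Proposition 2.6:*** (i) The kernel is a rank-one perturbation of a multiple of the Brownian covariance, so $\nu_j=O(j^{-2})$ and $\mathcal N(\lambda)=O(\lambda^{-1/2})$. Thus $\lambda_n\le Cn^{-2}$ along a subsequence, to which we restrict ourselves.

Let $f^-$ minimize (1) without the $n$-th summand. If $u_n=0$, then (9) gives $f_{D,\lambda_n}=f^-$ and $|y_n-f^-(x_n)|\le1$. The same applies to every index, and hence
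$$\mathbb ES_n/n\ge\mathrm P^n\big(|y_n-f^-(x_n)|>1\big).$$
The function $t\mapsto\mathrm P(|y-t|>1)$ equals $s^*$ at $0$ and strictly increases in $|t|$. It therefore suffices to show that $f^-(x_n)$ does not tend to $0$ in probability.

Divide $[0,1]$ into $n$ equal cells. Call a cell good if it contains exactly one $x_i$ with $i<n$, this point lies in its middle third, and $y_i>2$. The probability that a given cell is good is bounded away from zero. On a good cell, $f^-$ consists of two affine pieces of length at least $1/(3n)$. Either $f^-(x_i)\ge1$, or the coefficient of $x_i$ equals $1/(2\lambda_nn)$, in which case the two slopes differ by at least $n/(4C)$. In both cases $|f^-|$ reaches $h:=\min\{1,1/(48C)\}$ on one of the pieces. So $|f^-|\ge h/2$ on a subinterval of length $1/(12n)$. Summing over the cells proves the claim.

(ii) Let $\mathrm P_X$ be uniform on $X:=\Omega\times\{1,2\}$, and let
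$$\Phi(z,1):=\tfrac18\sum_la_lw_l(z)e_l,\qquad\Phi(z,2):=\sum_lw_l(z)(a_le_l+a_l^2e_l').$$
The resulting kernel is continuous and bounded by $1$. It is universal, since $H$ contains every $w_l$ supported on either copy of $\Omega$. Let $y$ be centered normal, with standard deviation $\delta$ on the first copy and $1/\delta$ on the second. The assumptions of Theorem 2.5 (ii) hold. The computation in the proof of Theorem 2.5 (i), applied for each $x$, shows that $I$ is given by (6). As $\delta\to0$ we have $s^*\to1/2$, so $I(0.9)>1/3$ for small $\delta$.

Fix $j\ge10$ and $\lambda:=a_j^3$. Let $d\mathrm Q/d\mathrm P$ equal $1$ on the first copy and $1+\frac12w_j(z)\operatorname{sign}y$ on the second. Bounding relative entropy by the $\chi^2$-divergence gives $\mathrm{KL}(\mathrm Q|\mathrm P)\le1/8$.

For $\zeta\in\Omega$, replacing $f(z,i)$ by $w_j(\zeta)f(\zeta z,i)$ preserves both the norm and the $\mathrm Q$-risk. By uniqueness, $f:=f_{\mathrm Q,\lambda}$ is invariant under these maps. Hence $f(z,1)=tw_j(z)/8$ and $f(z,2)=(t+t')w_j(z)$, where $(t,t')$ minimizes
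$$a_jt^2+t'^2/a_j+\tfrac12\mathcal C_1(t/8)+\tfrac12\mathcal C_2(t+t').$$
Here $\mathcal C_i$ is the inner risk of $w_j(z)y$ under $\mathrm Q$ on copy $i$. Since $|\mathcal C_i'|\le1$, we have $|t'|\le a_j/4$. As $\delta\to0$ we have $\mathcal C_2'(17)\to-1/2$, so we may assume $\mathcal C_2'(17)\le-1/4$. If $t\le16$, the derivative with respect to $t$ would be at most $32a_j+\frac1{16}-\frac18<0$. Hence $t>16$, that is, $|f|>2$ on the first copy.

On the second copy the conditional density of $y$ is $O(\delta)$. Therefore $\mathrm Q(|y-f(x)|>1)>0.9$ for a small $\delta$ that does not depend on $j$. By Lemma 3.5 there are increasing $n_j\ge a_j^{-3}$ such that $\mathrm P^n(\#SV(f_{D,\lambda})\ge0.9n)\ge e^{-n/4}$ for all $n\ge n_j$. The sequence $\lambda_n:=a_j^3$ for $n_j\le n<n_{j+1}$ is admissible and violates (5) at $s=0.9$.

(iii) Let $x$ be uniform on $\{1,2\}$, with $k(1,1)=k(2,2)=1$ and $k(1,2)=1/2$. Let $y=\pm4$ with equal probabilities if $x=1$, and $y=0$ if $x=2$. The zero function minimizes the risk, so $f_{\mathrm P,\lambda}=t_\lambda=0$ and $\mathrm P(|y-t_\lambda(x)|\ge1)=1/2$ for all $\lambda$.

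Take $\lambda_n:=n^{-3/4}$ and a solution of (2) that gives identical samples identical coefficients, which exists by concavity. Suppose that the common coefficient at $x=2$ vanishes. Then $|f(2)|\le1$ and $|f(1)|=2|f(2)|\le2$. By (9) this forces
$$\Big|\sum_{i:\,x_i=1}\operatorname{sign}y_i\Big|\le4\lambda_nn=o(\sqrt n),$$
an event whose probability tends to $0$. Otherwise all samples with $x_i=2$ are support vectors, and so are all samples with one of the two responses $\pm4$. The fraction of support vectors thus exceeds $0.7$ with probability tending to $1$. ∎
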